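\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{asm}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bphi}{\bm{\varphi}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\Err}{\widetilde{\bm{\Theta}}}

\begin{document}

\title{A short stability proof for the distributed Kalman filter
with stochastic regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the tracking theorem of Xie, Gan and
Liu for the diffusion Kalman filter under a cooperative information
condition. Neither independence nor stationarity is assumed. The proof
uses a scalar recursion for the error, a pathwise lower bound for the
information matrices, and the Azuma--Hoeffding inequality. If the
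disturbances, weighted by a squared logarithm, have $L_p$ norm at most
$\sigma$ and the initial error is in $L_{2p}$, then the asymptotic
$L_p$ tracking error is $O(\sigma\log^{2}(e+\sigma^{-1}))$. This
slightly improves the original bound. As in the original proof, the
filter starts from fixed positive definite matrices and some power of
the adjacency matrix is positive. An example shows that strong
connectivity alone is not enough.
\end{abstract}

\begin{IEEEkeywords}
Distributed Kalman filter, stochastic regression, $L_p$-stability,
cooperative information condition
\end{IEEEkeywords}

\section{Introduction}

A network of sensors can often track a drifting parameter that none of
its members could track alone. In a distributed filter, each sensor
processes its own data and then merges the result with those of its
neighbors, so no fusion center is involved. When the data come from a
feedback system, the regressors are random, dependent and
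non-stationary, and a stability theory has to allow for this.

For one sensor, Guo \cite{Guo90,Guo94} built such a theory for the
Kalman filter (KF) on a conditional excitation condition. For networks
with deterministic observation matrices, Battistelli and Chisci
\cite{BC14} proved the stability of the distributed KF with covariance
intersection, and time-varying systems were treated in
\cite{HXF18,HCSY25}. For networks with random coefficients,
\cite{GXL21} analyzed a KF in which the sensors share innovation pairs,
and \cite{GXLL23} analyzed diffusion least squares with a forgetting
factor.

The closest work is that of Xie, Gan and Liu \cite{XGL}. Their main
result, Theorem 4.2, bounds the $L_p$ tracking error of the covariance
intersection filter under a cooperative information condition. Their
proof adapts Guo's scheme. It estimates products of network transition
matrices, derives a drift inequality for block sums of covariance
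traces, and passes the excitation property through several auxiliary
random sequences by results from \cite{Guo90,Guo94}. For the final
estimate it refers to the proof of Theorem 4.1 in \cite{Guo94}. We know
of no other proof.

In this paper we prove that theorem directly, using no result of
\cite{XGL,Guo90,Guo94}. The contributions are as follows. 1) A short
induction shows that each information matrix dominates the network
Gramian of a window of length $t$, up to a factor of order $t^{2}$.
Together with a standard concentration inequality, this replaces the
trace drift inequality. 2) The arithmetic--harmonic mean inequality
shows that an exponential moment of the covariances is all that the
error bound needs. The exponential stability theory of random products
is therefore not required. 3) The result is slightly stronger: the
logarithmic exponents $\beta>2$ in the hypothesis and $1+\beta/2$ in
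the conclusion can both be replaced by $2$.

Section II describes the network, the model and the algorithm, and
Section III gives the error equations and the assumptions. Section IV
states three lemmas and deduces the theorem. The lemmas are proved in
Section V. Section VI treats periodic graphs, and Section VII
concludes. The textbook facts used in the proof are listed in the
Appendix.

\textbf{Basic notations:} We write $\|\cdot\|$ for the Euclidean norm
and the induced matrix norm, and $\|X\|_{L_p}=(\E\|X\|^{p})^{1/p}$.
Symmetric matrices are compared in the positive semidefinite order, and
$\lambda_{\min}$, $\lambda_{\max}$ are their extreme eigenvalues.
Logarithms are natural. A matrix $Y>0$ defines the norm
\[
|z|_{Y}=(z^{\top}Y^{-1}z)^{1/2}.
\]

\section{Problem Formulation}

\subsection{Graph Theory}

The sensors are the vertices $1,\dots,n$ of a digraph with weighted
adjacency matrix $\mathcal{A}=\{a_{\ell i}\}$. Here $a_{\ell i}>0$ if
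sensor $i$ receives from sensor $\ell$, and $a_{\ell i}=0$ otherwise.
Throughout the paper,
\begin{equation}\label{col}
\sum_{\ell=1}^{n}a_{\ell i}=1,\qquad i=1,\dots,n.
\end{equation}
The digraph is called balanced if the row sums also equal one. The
entries of $\mathcal{A}^{t}$ are denoted by $a^{(t)}_{\ell i}$.

\subsection{Observation Model}

At time $k\ge0$, sensor $i$ has a random regressor
$\bphi_{k,i}\in\mathbb{R}^{m}$ and a scalar observation
\begin{equation}\label{model}
y_{k,i}=\bphi_{k,i}^{\top}\bth_{k}+v_{k,i},\qquad
\bth_{k+1}=\bth_{k}+\bm{\delta}_{k+1},
\end{equation}
where $\bth_k$ is the unknown parameter. The noise $v_{k,i}$ and the
variation $\bm{\delta}_{k+1}$ are measured together, as in \cite{XGL},
by
\[
\xi_{k}=\Big(\sum_{i=1}^{n}v_{k,i}^{2}\Big)^{1/2}
+\sqrt{n}\,\|\bm{\delta}_{k+1}\|.
\]

\subsection{Distributed KF Algorithm}

Fix deterministic $r_i>0$, $Q>0$ and $P_{0,i}>0$, and take initial
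estimates $\widehat{\bth}_{0,i}$. With the gain
\[
L_{k,i}=\frac{P_{k,i}\bphi_{k,i}}
{r_{i}+\bphi_{k,i}^{\top}P_{k,i}\bphi_{k,i}},
\]
sensor $i$ performs two steps at each time $k\ge0$.

\emph{1) Adapt:}
\begin{align}
\bar{\bth}_{k+1,i}&=\widehat{\bth}_{k,i}
+L_{k,i}(y_{k,i}-\bphi_{k,i}^{\top}\widehat{\bth}_{k,i}),\label{a1}\\
\bar{P}_{k+1,i}&=(I-L_{k,i}\bphi_{k,i}^{\top})P_{k,i}+Q.\label{a2}
\end{align}

\emph{2) Combine:}
\begin{align}
P_{k+1,i}^{-1}&=\sum_{\ell=1}^{n}a_{\ell i}\bar{P}_{k+1,\ell}^{-1},
\label{c1}\\
\widehat{\bth}_{k+1,i}&=P_{k+1,i}\sum_{\ell=1}^{n}a_{\ell i}
\bar{P}_{k+1,\ell}^{-1}\bar{\bth}_{k+1,\ell}.\label{c2}
\end{align}
We write $\bar r=\max_i r_i$ and $q=\|Q\|$.

\section{Some Preliminaries}

\subsection{Error Equation for the Distributed KF Algorithm}

Put $W_{k,i}=(I-L_{k,i}\bphi_{k,i}^{\top})P_{k,i}$, so that
$\bar P_{k+1,i}=W_{k,i}+Q$. Direct multiplication gives the usual
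identities
\begin{equation}\label{info}
\begin{aligned}
W_{k,i}^{-1}&=P_{k,i}^{-1}+r_i^{-1}\bphi_{k,i}\bphi_{k,i}^{\top},\\
L_{k,i}&=r_i^{-1}W_{k,i}\bphi_{k,i}.
\end{aligned}
\end{equation}
In particular $0<W_{k,i}\le P_{k,i}$.

Let $\widetilde{\bth}_{k,i}=\bth_k-\widehat{\bth}_{k,i}$ and
$\bm{z}_{k,i}=\bth_k-\bar{\bth}_{k,i}$, and let $\Err_k$ stack
$\widetilde{\bth}_{k,1},\dots,\widetilde{\bth}_{k,n}$. From
(\ref{model})--(\ref{c2}),
\begin{gather}
\bm{z}_{k+1,i}=W_{k,i}P_{k,i}^{-1}\widetilde{\bth}_{k,i}
-L_{k,i}v_{k,i}+\bm{\delta}_{k+1},\label{e1}\\
P_{k+1,i}^{-1}\widetilde{\bth}_{k+1,i}
=\sum_{\ell=1}^{n}a_{\ell i}\bar P_{k+1,\ell}^{-1}\bm{z}_{k+1,\ell}.
\label{e2}
\end{gather}

\subsection{Some Definitions}

The following terminology comes from \cite{Guo94}.

\begin{defn}
The error $\{\Err_k\}$ is $L_p$-stable if
$\sup_{k\ge0}\|\Err_k\|_{L_p}<\infty$.
\end{defn}

\begin{defn}
Let $\lambda\in(0,1)$. A random sequence $\{\lambda_k\}$ in $[0,1]$
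belongs to $S^{0}(\lambda)$ if, for some constant $M$,
\begin{equation}\label{S0}
\E\prod_{j=s+1}^{k}(1-\lambda_j)\le M\lambda^{k-s},
\qquad k>s\ge0.
\end{equation}
\end{defn}

The proof follows two scalars, one for the errors and one for the
covariances:
\begin{align*}
U_k&=\max_i|\widetilde{\bth}_{k,i}|_{P_{k,i}},\\
x_k&=1+\max_i\lambda_{\max}\{Q^{-1/2}P_{k,i}Q^{-1/2}\}.
\end{align*}
Since $W_{k,i}+Q\le P_{k,i}+Q\le x_kQ$, equation (\ref{c1}) gives
\begin{equation}\label{x}
\bar P_{k+1,i}\le x_kQ,\quad P_{k+1,i}\le x_kQ,\quad
x_{k+1}\le x_k+1.
\end{equation}

\subsection{Assumptions}

\begin{asm}\label{top}
\textbf{(Network Topology)} For some integer $D\ge1$,
$a_{\min}:=\min_{\ell,i}a^{(D)}_{\ell i}>0$.
\end{asm}

By (\ref{col}), each entry of $\mathcal{A}^{t+1}$ is a convex
combination of entries of $\mathcal{A}^{t}$. Hence
$a^{(t)}_{\ell i}\ge a_{\min}$ for all $t\ge D$.

\begin{rem}
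Assumption \ref{top} holds exactly when the digraph is strongly
connected and aperiodic \cite[Ch.~8]{HJ}. A strongly connected digraph
with one self-loop is an example. In \cite{XGL} the digraph is assumed
strongly connected and balanced, and Assumption \ref{top} is asserted
as a consequence in Remark 3.3 and used in Lemma 5.6. Aperiodicity is
thus implicit there. Section VI shows that the theorem is false without
it. We do not need the digraph to be balanced.
\end{rem}

Let $\mathcal{F}_k=\sigma\{\bphi_{j,i},\bm{\delta}_j,v_{j-1,i}:
j\le k,\ 1\le i\le n\}$, and put
\[
\Psi_{j,i}=\frac{\bphi_{j,i}\bphi_{j,i}^{\top}}{1+\|\bphi_{j,i}\|^{2}},
\quad
H_b=\frac{1}{n(h+1)}\sum_{j=bh+1}^{(b+1)h}\sum_{i=1}^{n}\Psi_{j,i}.
\]

\begin{asm}\label{exc}
\textbf{(Cooperative Information Condition \cite{XGL})} For some
integer $h\ge1$ and some $\lambda\in(0,1)$, the sequence
\[
\lambda_b=\lambda_{\min}\{\E[H_b\,|\,\mathcal{F}_{bh}]\},\qquad b\ge0,
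\]
belongs to $S^{0}(\lambda)$.
\end{asm}

From now on $M$ is the constant in (\ref{S0}) for this sequence. By the
\emph{system constants} we mean the fixed network $\mathcal{A}$, the
design parameters $r_1,\dots,r_n,Q$, and the numbers $m,h,\lambda,M$
describing the regressors. The initial values are not among them.

\section{The Main Results}

The first two lemmas hold on every sample path. One says that the error
contracts at a rate set by $x_k$. The other says that each sensor
retains a part of the information recently collected by the network.

\begin{lem}\label{lemU}
Let $\kappa=\max_i r_i^{-1/2}+2\|Q^{-1}\|^{1/2}$. For all $k\ge0$,
\[
U_{k+1}\le e^{-1/(2x_k)}(U_k+\kappa\xi_k).
\]
\end{lem}

\begin{lem}\label{lemG}
Under Assumption \ref{top}, for every $i$ and all integers
$D\le t\le k$,
\[
P_{k,i}^{-1}\ge\frac{a_{\min}}{\bar r+qt^{2}}
\sum_{j=k-t}^{k-D}\sum_{\ell=1}^{n}\Psi_{j,\ell}.
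\]
\end{lem}

Under Assumption \ref{exc}, the double sum is at least of order $t$,
except with probability exponentially small in $t$. Lemma \ref{lemG}
then bounds $P_{k,i}$ by a multiple of $t$, which leads to the third
lemma.

\begin{lem}\label{lemX}
Under Assumptions \ref{top} and \ref{exc}, there are $\varepsilon>0$
and $K<\infty$, depending only on the system constants, such that
$\E e^{\varepsilon x_k}\le K$ for all $k\ge x_0$.
\end{lem}

The three lemmas are proved in Section V. We now deduce the tracking
theorem.

\begin{thm}\label{main}
Consider the model (\ref{model}) and the algorithm
(\ref{a1})--(\ref{c2}) under Assumptions \ref{top} and \ref{exc}. Let
$p\ge1$ and $\beta\ge2$, and suppose that $\|\Err_0\|_{L_{2p}}<\infty$
and
\[
\sigma_p:=\sup_{k\ge0}\|\xi_k\log^{\beta}(e+\xi_k)\|_{L_p}<\infty.
\]
Then $\{\Err_k\}$ is $L_p$-stable, and
\begin{equation}\label{bound}
\limsup_{k\to\infty}\|\Err_k\|_{L_p}
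\le c\,\sigma_p\log^{2}(e+\sigma_p^{-1}),
\end{equation}
where $c$ depends only on $p$ and the system constants. The right side
is read as $0$ when $\sigma_p=0$.
\end{thm}

\begin{IEEEproof}
Below, $C$ denotes constants depending only on $p$ and the system
constants. By (\ref{x}), $\|\Err_{k+1}\|\le\sqrt{nqx_k}\,U_{k+1}$.
Iterating Lemma \ref{lemU} therefore gives
\begin{equation}\label{iter}
\|\Err_{k+1}\|\le Cw_{0,k}U_0+C\sum_{s=0}^{k}w_{s,k}\,\xi_s,
\end{equation}
where
\[
w_{s,k}=\sqrt{x_k}\,\exp\Big(-\sum_{j=s}^{k}\frac{1}{2x_j}\Big).
\]

Fix $s\le k$, and put
\[
N=k-s+1,\qquad
Z=\max\Big\{x_k,\ \frac1N\sum_{j=s}^{k}x_j\Big\}.
\]
The arithmetic--harmonic mean inequality gives
$\sum_{j=s}^{k}1/x_j\ge N/Z$. Since $e^{-u}\le u^{-3/2}$ for $u>0$,
\begin{equation}\label{w}
w_{s,k}\le\sqrt{Z}\,e^{-N/(2Z)}\le3Z^{2}N^{-3/2}.
\end{equation}
By convexity of the exponential,
\begin{equation}\label{Z}
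\E e^{\varepsilon Z}\le2K_s,\qquad
K_s:=\sup_{j\ge s}\E e^{\varepsilon x_j}.
\end{equation}
Lemma \ref{lemX} gives $K_s\le K$ for $s\ge x_0$. As $x_j\le x_0+j$,
we also have $1\le K_s\le K_0<\infty$ for every $s$.

Suppose that $\sigma_p>0$, and let $\eta=\varepsilon/(2p)$. At each
sample point, either $\xi_s\le\sigma_pe^{\eta Z}$ or
\[
\eta Z<\log(\xi_s/\sigma_p)\le2\log(e+\xi_s)\log(e+\sigma_p^{-1}).
\]
Using $(\eta Z)^2\le2e^{\eta Z}$ in the first case, we find that in
both cases
\[
\eta^{2}Z^{2}\xi_s\le2\sigma_pe^{\varepsilon Z/p}
+4\xi_s\log^{2}(e+\xi_s)\log^{2}(e+\sigma_p^{-1}).
\]
Taking $L_p$ norms and using (\ref{w}), (\ref{Z}) and $\beta\ge2$, we
get
\begin{equation}\label{term}
\|w_{s,k}\,\xi_s\|_{L_p}\le
\frac{CK_s^{1/p}}{(k-s+1)^{3/2}}\,\sigma_p\log^{2}(e+\sigma_p^{-1}).
\end{equation}
If $\sigma_p=0$, then $\xi_s=0$ almost surely and (\ref{term}) is
trivial. Moreover $U_0\in L_{2p}$, so (\ref{w}), (\ref{Z}) and the
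Schwarz inequality give $\|w_{0,k}U_0\|_{L_p}=O((k+1)^{-3/2})$.

Insert these bounds in (\ref{iter}). Since $\sum_N N^{-3/2}<\infty$ and
$K_s\le K_0$, the error is $L_p$-stable. As $k\to\infty$, the initial
term and the finitely many terms with $s<x_0$ tend to zero. In all
other terms $K_s\le K$, which proves (\ref{bound}).
\end{IEEEproof}

\begin{rem}
Theorem 4.2 of \cite{XGL} assumes $\beta>2$ and has the exponent
$1+\beta/2$ in place of $2$ in (\ref{bound}). It follows from Theorem
\ref{main} because $\log(e+\sigma_p^{-1})\ge1$. The proof in \cite{XGL}
also yields $L_p$-exponential stability of the homogeneous error
equation. That intermediate property is not part of the theorem, and we
neither use nor reprove it.
\end{rem}

\section{Proofs of the Main Results}

\subsection{Proof of Lemma \ref{lemU}}

Consider the adapt step at one sensor, and drop the indices from
(\ref{e1}). Since $W\le P$,
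\[
|WP^{-1}\widetilde{\bth}|_{W}^{2}
=\widetilde{\bth}^{\top}P^{-1}WP^{-1}\widetilde{\bth}
\le|\widetilde{\bth}|_{P}^{2}\le U_k^{2}.
\]
By (\ref{info}), $|L|_W^{2}=\bphi^{\top}L/r\le1/r$. By (\ref{x}),
\[
W=\bar P-Q\le(1-1/x_k)\bar P\le e^{-1/x_k}\bar P,
\]
so $|\cdot|_{\bar P}\le e^{-1/(2x_k)}|\cdot|_W$. Also $\bar P\ge Q$ and
$e^{1/(2x_k)}\le2$. The triangle inequality in (\ref{e1}) now gives
\begin{align}
|\bm{z}|_{\bar P}
&\le e^{-1/(2x_k)}\big(U_k+r^{-1/2}|v|\big)
+\|Q^{-1}\|^{1/2}\|\bm{\delta}\|\nonumber\\
&\le e^{-1/(2x_k)}(U_k+\kappa\xi_k).\label{adapt}
\end{align}

For the combine step, drop the time index $k+1$. Expanding the squares
and using (\ref{c1}) and (\ref{e2}), we have
\[
0\le\sum_{\ell}a_{\ell i}
|\bm{z}_\ell-\widetilde{\bth}_i|_{\bar P_\ell}^{2}
=\sum_{\ell}a_{\ell i}|\bm{z}_\ell|_{\bar P_\ell}^{2}
-|\widetilde{\bth}_i|_{P_i}^{2}.
\]
By (\ref{col}), $U_{k+1}\le\max_\ell|\bm{z}_\ell|_{\bar P_\ell}$, and
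(\ref{adapt}) finishes the proof. \hfill$\blacksquare$

\begin{rem}
The ingredients of this lemma are known. The Lyapunov function
$z^{\top}P^{-1}z$, with a contraction factor of this form, is applied
to the homogeneous equation in \cite{Guo94,XGL}. The noisy error of a
single filter is measured in the same norm in \cite{MT16}, and the
inequality for the combine step appears in \cite{BC14}.
\end{rem}

\subsection{Proof of Lemma \ref{lemG}}

Let $s=k-t$. We compare the filter with the linear recursion
\[
S_{0,i}=0,\qquad
S_{u+1,i}=\sum_{\ell}a_{\ell i}(S_{u,\ell}+\Psi_{s+u,\ell}).
\]
Since $0\le\Psi_{j,\ell}\le I$, we have $0\le S_{u,i}\le uI$. We claim
that, for all $u\ge0$ and all $i$,
\begin{equation}\label{claim}
S_{u,i}\le\gamma_uP_{s+u,i}^{-1},\qquad \gamma_u=\bar r+qu^{2}.
\end{equation}

This is clear for $u=0$. Assume it for $u$, and put
$X=S_{u,\ell}+\Psi_{s+u,\ell}$. By (\ref{info}) and
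$\gamma_u\ge r_\ell$, we have $X\le\gamma_uW_{s+u,\ell}^{-1}$. Lemma
\ref{order} and $X\le(u+1)I$ then give
\[
X^{1/2}(W_{s+u,\ell}+Q)X^{1/2}
\le\big(\gamma_u+q(u+1)\big)I\le\gamma_{u+1}I.
\]
By Lemma \ref{order} again,
$X\le\gamma_{u+1}\bar P_{s+u+1,\ell}^{-1}$. Multiply by $a_{\ell i}$
and sum over $\ell$. In view of (\ref{c1}), this is (\ref{claim}) for
$u+1$.

Finally, solving the linear recursion gives
\[
S_{t,i}=\sum_{j=k-t}^{k-1}\sum_{\ell}a^{(k-j)}_{\ell i}\Psi_{j,\ell}
\ge a_{\min}\sum_{j=k-t}^{k-D}\sum_{\ell}\Psi_{j,\ell},
\]
and the lemma follows from (\ref{claim}) with $u=t$.
\hfill$\blacksquare$

\begin{rem}
Bounding a covariance by a Gramian is classical for one filter
\cite{DP68}, and it is the method of \cite{BC14,HXF18,HCSY25} for
deterministic networks. The usual network argument loses a constant
factor at each step, hence a factor exponential in $t$ over the window;
see the proof of Theorem 1 in \cite{HCSY25}. That is harmless for a
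fixed window. Here the windows are arbitrarily long, and it is the
quadratic loss that yields an exponential tail for $x_k$.
\end{rem}

\subsection{Proof of Lemma \ref{lemX}}

Let $J$ be a set of $N$ consecutive positive integers, and put
$\alpha=\log(1/\lambda)/(4h+4)$. Since $0\le H_b\le\frac{h}{h+1}I$,
\[
-\log(1-\lambda_b)\le\frac{\lambda_b}{1-\lambda_b}\le(h+1)\lambda_b.
\]
Markov's inequality and (\ref{S0}) therefore give
\[
\PP\Big(\sum_{b\in J}\lambda_b\le2\alpha N\Big)
\le e^{2\alpha(h+1)N}M\lambda^{N}=M\lambda^{N/2}.
\]
The entries of $H_b-\E[H_b|\mathcal{F}_{bh}]$ are martingale
differences for $\{\mathcal{F}_{(b+1)h}\}$, bounded by $1$ in absolute
value. The norm of an $m\times m$ matrix is at most $m$ times its
largest absolute entry. Applying Lemma \ref{azuma} to each entry, we
get
\[
\PP\Big(\Big\|\sum_{b\in J}(H_b-\E[H_b|\mathcal{F}_{bh}])\Big\|
\ge\alpha N\Big)\le2m^{2}e^{-\frac{\alpha^{2}N}{2m^{2}}}.
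\]
Outside these two events,
\begin{equation}\label{good}
\sum_{b\in J}H_b\ge\alpha NI.
\end{equation}
Thus (\ref{good}) fails with probability at most $(M+2m^{2})\rho^{N}$,
where $\rho=\max\{\lambda^{1/2},e^{-\alpha^{2}/(2m^{2})}\}<1$.

Now fix $k\ge x_0$ and $N\ge1$, and set
\[
d=2h+D,\qquad
B=2d+\frac{\|Q^{-1}\|(\bar r+qd^{2})}{a_{\min}\alpha}.
\]
If $dN>k$, then (\ref{x}) gives $x_k\le x_0+k\le2k\le BN$. If
$dN\le k$, let $J$ start at $\lfloor(k-dN)/h\rfloor+1$. Because
$dN\ge(N+1)h+D$, all times occurring in $H_b$, $b\in J$, lie in
$[k-dN,k-D]$. On the event (\ref{good}), Lemma \ref{lemG} with $t=dN$
gives
\[
\|P_{k,i}\|\le\frac{\bar r+qd^{2}N^{2}}{a_{\min}\alpha N}
\quad\text{for all } i,
\]
so again $x_k\le BN$. In both cases,
\[
\PP(x_k>BN)\le(M+2m^{2})\rho^{N},
\]
and this is trivially true for $N=0$. Choose $\varepsilon>0$ with
$e^{\varepsilon B}\rho<1$. Then
\[
\E e^{\varepsilon x_k}\le
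(M+2m^{2})\sum_{N\ge0}e^{\varepsilon B(N+1)}\rho^{N}=:K<\infty,
\]
as required. \hfill$\blacksquare$

\begin{rem}
The aim of bounding an exponential moment of the covariance, and of
pairing it with a logarithmic moment of the noise, is taken from
\cite{Guo94}. The network form of that moment bound is Lemma 4.1 of
\cite{XGL}. What differs here is its derivation from Lemma \ref{lemG},
and the observation (\ref{w}) that nothing more about the covariances
is needed.
\end{rem}

\section{An Example}

We show that the conclusion of Theorem \ref{main} can fail on every
strongly connected digraph of period $g\ge2$. The smallest such network
is the balanced one with
\[
\mathcal{A}=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]
The vertices split into nonempty classes $\mathcal{V}_k$, indexed
modulo $g$, such that the sensors in $\mathcal{V}_{k+1}$ receive only
from $\mathcal{V}_k$. Take $m=1$, $\bth_k=k$, $v_{k,i}=0$ and
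$\widehat{\bth}_{0,i}=0$. Let $\bphi_{k,i}=0$ for $i\in\mathcal{V}_k$,
and $\bphi_{k,i}=1$ otherwise.

With $h=1$ we have $\lambda_b\ge1/(4n)$, so Assumption \ref{exc} holds.
The moment conditions hold because $\xi_k=\sqrt n$ and $\Err_0=0$.
However, induction in (\ref{a1}) and (\ref{c2}) shows that
$\widehat{\bth}_{k,i}=0$ for all $i\in\mathcal{V}_k$. Hence
$\|\Err_k\|\ge k$. Among strongly connected digraphs, Assumption
\ref{top} is therefore necessary for the theorem.

\section{Concluding Remarks}

We have reproved the tracking theorem of \cite{XGL}, with a slightly
smaller logarithmic factor, for strongly connected aperiodic networks
under the cooperative information condition. The algorithm enters
through two pathwise lemmas, and the information condition is used
once, to bound a Gramian from below. We have not tried to optimize the
power of the logarithm, and we have not considered state equations more
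general than (\ref{model}).

\appendices
\section{Some Basic Lemmas}

\begin{lem}\label{order}
Let $X\ge0$, $Y>0$ and $\gamma>0$. Then $X\le\gamma Y^{-1}$ if and only
if $X^{1/2}YX^{1/2}\le\gamma I$. In particular, inversion reverses the
order of positive definite matrices.
\end{lem}

\begin{IEEEproof}
Both inequalities say that $\|X^{1/2}Y^{1/2}\|^{2}\le\gamma$. For $X>0$
the second reads $Y\le\gamma X^{-1}$.
\end{IEEEproof}

\begin{lem}[Azuma--Hoeffding \cite{Hoe63,Azu67}]\label{azuma}
If $\zeta_1,\dots,\zeta_N$ are real martingale differences with
$|\zeta_j|\le1$, then for every $u>0$,
\[
\PP\big(|\zeta_1+\dots+\zeta_N|\ge u\big)\le2e^{-u^{2}/(2N)}.
\]
\end{lem}

\end{document}
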